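# The price of convexity in Nyström classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for Nyström classification force a choice: the hinge loss has the better learning rate, while smooth losses are less sensitive to the random projection. We ask whether one estimator can have both advantages. Suppose that the covariance eigenvalues decay as $j^{-1/p}$ and that the Bayes classifier satisfies a source condition of order $r$. We show that regularized empirical risk minimization with any convex margin loss needs, in the worst case, order $\varepsilon^{-(1+r)p/r}$ Nyström points to reach excess classification risk $\varepsilon$. We then give a polynomial time estimator that needs only $\varepsilon^{-p/r}$ points, up to a logarithm. It combines a non-convex cubic loss with a hinge loss whose margins are learned under a semidefinite constraint, and all its stationary points are accurate. Up to logarithms, its learning rate is minimax optimal at every noise exponent, and its number of points is optimal among selection rules that do not use the labels.

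## 1 Introduction

The Nyström method restricts a learning problem to the span of $m$ training inputs. The value of $m$ determines how much of the Gram matrix is evaluated and stored, and how much a prediction costs. For the square loss, $m$ can be of the order of the effective dimension without harming the learning rate (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015).

Della Vecchia, De Vito, Mourtada and Rosasco (2020) extended this theory to convex Lipschitz losses and compared the resulting classifiers. Let $p$ describe the eigenvalue decay, $r$ the approximation error and $\gamma$ the label noise. Up to logarithms, their bounds reach excess classification risk $\varepsilon$ with

$$m_{\rm square}=\varepsilon^{-(2-\gamma)p/r}\qquad\text{or}\qquad m_{\rm hinge}=\varepsilon^{-(1+r)p/r}$$

points, so that the cheaper loss depends on the sign of $\gamma+r-1$. The two overheads have different causes. The square loss estimates conditional probabilities, and loses an exponent when these are turned into decisions. The hinge loss aims directly at the Bayes classifier, but its kink makes the projection error enter at first order.

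Here we ask whether both overheads can be avoided at once. The answer depends on convexity. No convex margin loss improves on $m_{\rm hinge}$ in the worst case, whereas a tractable non-convex problem on the same subspace needs only $\varepsilon^{-p/r}$ points.

Several earlier ideas are relevant. Non-convex surrogates include the ramp loss (Collobert et al., 2006), its semidefinite relaxation (Xu et al., 2006) and cubic losses (Babbush et al., 2014). Stationary points of sigmoidal losses are known to be accurate under structural assumptions on the input distribution (Mei et al., 2018; Diakonikolas et al., 2020). Our oracle inequality assumes only a second moment. The optimization idea closest to ours is that of Ahmadi and Zhang (2022), who find local minima of cubic polynomials by semidefinite programming, using the fact that the Hessian is affine.

On the negative side, convex surrogates can fail under label noise (Long and Servedio, 2010; Diakonikolas et al., 2019). Our lower bound starts from a planar configuration in the same spirit. In our example, however, the Bayes classifier is itself a linear function, and the obstruction for the hinge loss is created by the projection. Finally, a trained support vector machine can be compressed afterwards (Burges, 1996; Cotter et al., 2013), but this requires solving the full problem first.

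Section 2 fixes the setting. Section 3 defines and analyzes the estimator, Section 4 derives rates, and Section 5 gives lower bounds. All proofs are in the appendix.

**Main contributions.** Theorem 3 is an oracle inequality that holds for every approximate stationary point of our objective, and Proposition 2 finds such a point in polynomial time. Theorem 4 deduces rates at least as fast as the known hinge loss rates, with polynomially fewer points for a given accuracy. Theorem 5 shows that the rate and the number of points are optimal. Theorem 6 exhibits one distribution on which every convex margin loss needs order $m_{\rm hinge}$ points, even if the loss, the regularization and the points are chosen after seeing the data.

## 2 Setting and notations

Let $\mathcal H$ be a real separable Hilbert space. We observe $n\ge2$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$ in $\mathcal H\times\{\pm1\}$ with law $P$. Kernel methods are covered by identifying an input with its feature vector. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and

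$$s=|2\eta-1|,\qquad f_*=\operatorname{sign}(2\eta-1),\qquad\operatorname{sign}0=1 .$$

Thus $f_*$ is the Bayes classifier, which also minimizes the hinge risk, and $\mathbb E[Y\mid X]=s(X)f_*(X)$. The excess classification risk of $w\in\mathcal H$ is

$$\mathcal E(w)=\mathbb E\big[s(X)\,\mathbf 1\{\operatorname{sign}\langle w,X\rangle\ne f_*(X)\}\big].$$

**Assumption 1.** $\mathbb E\|X\|^2<\infty$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E[X\otimes X]$. We use the effective dimension and its logarithmic variant,

$$d_\alpha=\sum_j\frac{\sigma_j}{\sigma_j+\alpha}\ \le\ \Gamma_\alpha=\sum_j\log\Big(1+\frac{\sigma_j}{\alpha}\Big).$$

With $h(a)=(|a|-1)_+^2$, the approximation error of the Bayes classifier is

$$\mathcal A_*(\lambda)=\inf_{w\in\mathcal H}\{R(w)+\lambda\|w\|^2\},\qquad R(w)=\mathbb E\big[s(X)(\langle w,X\rangle-f_*(X))^2+h(\langle w,X\rangle)\big].$$

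The next three assumptions are needed only for explicit rates. Fix $C_0\ge1$ and $c_0\in(0,1]$.

**Assumption 2 (Polynomial decay).** For some $p\in(0,1)$, $\sigma_j\le C_0j^{-1/p}$ for all $j$.

**Assumption 3 (Low noise).** For some $\gamma\in[0,1]$, $\mathbb P(s(X)<c_0t^{1-\gamma})\le t^\gamma$ for all $t\in(0,1]$.

This is Tsybakov's condition, with the set $\{s=0\}$ counted as noisy. It is empty for $\gamma=0$ and is Massart's condition for $\gamma=1$.

**Assumption 4 (Source condition).** For some $r\in(0,1]$, $\mathcal A_*(\lambda)\le C_0\lambda^r$ for all $\lambda>0$.

This requires no regularity of $\eta$ beyond its sign. Della Vecchia et al. (2020) instead bound $\mathcal A_{\rm hinge}(\lambda)=\inf_w\{\mathcal E_{\rm hinge}(w)+\lambda\|w\|^2\}$, where $\mathcal E_{\rm hinge}$ is the excess hinge risk over $f_*$. They also assume that $X$ is sub-gaussian, meaning $\|\langle X,u\rangle\|_{L^q}\le C\sqrt q\,\|\langle X,u\rangle\|_{L^2}$ for all $u\in\mathcal H$ and $q\ge2$. The two source conditions compare as follows.

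**Proposition 1.**

(a) $R(w)\le2\,\mathbb E(\langle w,X\rangle-f_*(X))^2$. In particular, in the well-specified case $f_*=\langle w_*,\cdot\rangle$ we have $\mathcal A_*(\lambda)\le\lambda\|w_*\|^2$.

(b) If $|\langle w,X\rangle|\le1$ almost surely, then $R(w)\le2\,\mathcal E_{\rm hinge}(w)$.

(c) If $X$ is sub-gaussian and $s(X)\le1-c$ almost surely for some $c>0$, then $\mathcal A_{\rm hinge}(\lambda)\lesssim\lambda^r$ implies $\mathcal A_*(\lambda)\lesssim\lambda^r\sqrt{\log(e/\lambda)}$ for $\lambda\le1$.

Part (b) covers the usual way of bounding $\mathcal A_{\rm hinge}$, which is to smooth $f_*$ with a probability kernel (Steinwart and Scovel, 2007).

**Notation.** We write $\widehat\Sigma=\frac1n\sum_ix_i\otimes x_i$, $\|u\|_n^2=\langle u,\widehat\Sigma u\rangle$ and $\Lambda=4096\log n$. In Section 3 and Appendix B, $\lesssim$ hides absolute constants. Elsewhere the constants may depend on the parameters in the assumptions. Numerical constants are not optimized.

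## 3 A cubic loss on random subspaces

The leverage scores are $l_i(\alpha)=\langle x_i,(n\widehat\Sigma+n\alpha I)^{-1}x_i\rangle$. Suppose that numbers $\hat l_i$, computed without the labels, satisfy $T^{-1}l_i(\lambda)\le\hat l_i\le Tl_i(\lambda)$ for all $i$ with probability at least $1-1/n$. *Approximate leverage score (ALS) sampling* draws $m$ inputs independently, with probabilities proportional to $\hat l_i$. Let $\mathcal B_m$ be their span and $\mathcal P_m$ the projection onto it.

Define the loss $\psi$ by

$$\psi(0)=0,\qquad\psi'(a)=\min\{a^2,4\}-1 .$$

Thus $\psi(a)=a^3/3-a$ on $[-2,2]$. Since $\psi'(\pm1)=0$, the derivative of $a\mapsto\psi(ya)$ vanishes at $a=f_*(x)$ for *both* labels. The loss therefore has the same target as the hinge loss, and it is smooth there.

As long as the margins $y_i\langle\beta,x_i\rangle$ lie in $(-2,2)$, the empirical risk of $\psi$ has Hessian $\frac2n\sum_iy_i\langle\beta,x_i\rangle\,x_i\otimes x_i$. This is linear in the margins, and at the Bayes classifier its conditional mean $\frac2n\sum_is(x_i)\,x_i\otimes x_i$ is positive semidefinite. We therefore introduce the convex set of margin vectors

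$$\Theta=\Big\{\theta\in[-2,2]^n:\ \frac1n\sum_i\theta_i\langle u,x_i\rangle^2+\lambda\|u\|^2\ge0\ \text{ for all }u\in\mathcal B_m\Big\}$$

and the convex penalty

$$\pi(a,\theta)=16(\theta-a)_++128\,h(a).$$

The objective, on $\mathcal B_m\times\Theta$, is $F(\beta)+\Pi(\beta,\theta)$, where

$$F(\beta)=\frac1n\sum_i\psi(y_i\langle\beta,x_i\rangle),\qquad\Pi(\beta,\theta)=\frac1n\sum_i\pi(y_i\langle\beta,x_i\rangle,\theta_i)+3\lambda\|\beta\|^2. \tag{1}$$

The first term of $\pi$ is a hinge loss with a learned margin. A negative $\theta_i$ excuses a mistake on the $i$th example. The constraint allows this as long as, in every direction, the excused examples are outweighed by the others, up to the ridge term.

A pair $(\hat\beta,\hat\theta)\in\mathcal B_m\times\Theta$ is *$\tau$-stationary* if

$$\langle\nabla F(\hat\beta),\hat\beta-\beta\rangle+\Pi(\hat\beta,\hat\theta)\le\Pi(\beta,\theta)+\tau\qquad\text{for all }(\beta,\theta)\in\mathcal B_m\times\Theta. \tag{2}$$

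Every local minimizer is $0$-stationary. Our estimator is any measurable choice of a $\tau$-stationary pair, and it predicts $\operatorname{sign}\langle\hat\beta,x\rangle$.

### 3.1 Computational aspects

Problem (1) depends on the inputs only through the usual Nyström embedding of $\mathcal P_mx_i$ in $\mathbb R^m$. Once the points are drawn, it needs $nm$ inner products, and a prediction needs $m$. The set $\Theta$ is described by a box and one linear matrix inequality of size at most $m$.

**Proposition 2.** For $\tau\in(0,1]$, a $\tau$-stationary pair can be found by solving $O(\tau^{-2})$ convex problems of the form

$$\min_{(\beta',\theta')\in\mathcal B_m\times\Theta}\ \langle\nabla F(\beta),\beta'\rangle+\Pi(\beta',\theta') \tag{3}$$

to accuracy $\tau/2$. The number of arithmetic operations is polynomial in $n$, $m$, $1/\tau$ and $\log(2+\max_i\|x_i\|^2/\lambda)$.

### 3.2 Statistical analysis

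**Theorem 3.** Under Assumption 1, fix $\lambda>0$ and use ALS sampling with $m\ge72\,T^2(d_\lambda+\log n)\log n$. Let $(\hat\beta,\hat\theta)$ be $\tau$-stationary. Then, for every $b\in(0,1]$,

$$\mathbb E\,\mathcal E(\hat\beta)\lesssim\mathcal A_*(\lambda)+b\,\mathbb P(s(X)<b)+\min\Big\{\frac{\Lambda\,\Gamma_{\lambda/b}}{bn},\ \mathbb P\big(\Lambda\|X\|^2>n\lambda b\big)\Big\}+\frac1n+\tau .$$

The proof is in Appendix B. The parameter $b$ appears only in the analysis.

For the hinge loss, sampling at level $\alpha$ adds $\sqrt{\alpha\mathcal A_{\rm hinge}(\lambda)/\lambda}$ to the bound of Della Vecchia et al. (2020), which forces $\alpha\lesssim\lambda\mathcal A_{\rm hinge}(\lambda)$. In Theorem 3 the projection error is squared, so sampling at level $\lambda$ suffices, as in least squares. Unlike in least squares, the classification risk is bounded linearly in the approximation error.

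## 4 Fast rates

### 4.1 Polynomial decay of $\Sigma$

Set

$$\nu_1=\frac r{r(2-p-\gamma+\gamma p)+p},\qquad\nu_2=\frac r{1+r(1-\gamma)},\qquad\nu_*=\max\{\nu_1,\nu_2\}.$$

**Theorem 4.** Under Assumptions 1–4, let $n\ge\Lambda$ and $\nu=\nu_1$. Choose

$$\varepsilon=(\Lambda/n)^\nu,\qquad\lambda=\varepsilon^{1/r}/c_0,\qquad\tau\le\varepsilon,\qquad m\ge CT^2\varepsilon^{-p/r}\log n,$$

with $C$ a sufficiently large constant. Then $\mathbb E\,\mathcal E(\hat\beta)\lesssim\varepsilon$.

If $\|X\|\le1$ almost surely, the statement also holds with $\nu=\nu_*$. If $X$ is sub-gaussian, it holds with $\varepsilon=(C'\Lambda\log n/n)^{\nu_*}$ whenever this is at most $1$, where $C'$ depends on $\operatorname{Tr}\Sigma$ and the sub-gaussian constant.

### 4.2 Comparison with earlier bounds

The first two rows of the table are from Della Vecchia et al. (2020, Section 7). Logarithms are omitted. As in their comparison, $r$ refers in each row to the approximation error of that row's loss.

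| Loss | Inputs | Exponent of the rate | Points for accuracy $\varepsilon$ |
|---|---|---|---|
| Square | sub-gaussian | $\frac1{2-\gamma}\min\{\frac{2r}{r+1},\frac r{r+p}\}$ | $\varepsilon^{-(2-\gamma)p/r}$ |
| Hinge | sub-gaussian | $\min\{\frac{2r}{r+1},\nu_1\}$ | $\varepsilon^{-(1+r)p/r}$ |
| Objective (1) | second moment | $\nu_1$ | $\varepsilon^{-p/r}$ |
| Objective (1) | bounded or sub-gaussian | $\max\{\nu_1,\nu_2\}$ | $\varepsilon^{-p/r}$ |

Consider the well-specified case with Massart noise, where our source condition and the hinge source condition both hold with $r=1$. The hinge bound gives accuracy $n^{-1/(1+p)}$ with $n^{2p/(1+p)}$ points. Theorem 4 gives that accuracy with the square root of this number. It also gives accuracy $n^{-1}$ with $n^p$ points, which is still fewer.

For random features in the well-specified case, the bounds of Sun et al. (2018) and Li (2021) require $\varepsilon^{-2p}$ features. Li reduces this number when the target has additional smoothness. Yashima et al. (2021) obtain exponential convergence under Massart noise when the minimizer of a smooth surrogate lies in the kernel space. That is a regularity assumption on $\eta$, which we do not make.

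## 5 Lower bounds

Let $\mathfrak P$ be the class of distributions on $\ell^2\times\{\pm1\}$ that have $\|X\|\le1$, satisfy Assumptions 2–4, and also satisfy $\mathcal A_{\rm hinge}(\lambda)\le C_0\lambda^r$. We take $c_0=1/3$ and $C_0$ large enough in terms of $p$. The lower bounds therefore hold under either source condition.

### 5.1 Arbitrary estimators

**Theorem 5.**

(a) Every classification rule based on $n$ examples has expected excess risk $\gtrsim n^{-\nu_*}$ for some $P\in\mathfrak P$.

(b) For every $n$ and every rule that selects $m$ inputs without using the labels, there is $P\in\mathfrak P$ with $\mathbb E\inf_{\beta\in\mathcal B_m}\mathcal E(\beta)\gtrsim m^{-r/p}$.

Hence Theorem 4 is optimal over $\mathfrak P$ in both $n$ and $m$, up to logarithms.

### 5.2 Convex loss functions

A convex $\phi:\mathbb R\to\mathbb R$ is classification calibrated exactly when it is differentiable at $0$ with $\phi'(0)<0$ (Bartlett et al., 2006). The hinge, square, logistic and exponential losses are examples. The corresponding Nyström estimator solves

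$$\min_{\beta\in\mathcal B_m}\ \frac1n\sum_i\phi(y_i\langle\beta,x_i\rangle)+\lambda\|\beta\|^2. \tag{4}$$

**Theorem 6.** There are $c,C>0$, depending only on $p$ and $r$, such that for every $m\ge1$ some $P\in\mathfrak P$ with $s\ge1/3$ has the following property. If $n\ge Cm\log(2m)$, then with probability at least $3/4$, simultaneously for all calibrated convex $\phi$, all $\lambda\ge0$ and all choices of at most $m$ Nyström points, every minimizer $\beta$ of (4) satisfies

$$\mathcal E(\beta)\ge c\,m^{-\frac r{p(1+r)}}.$$

Solving for $m$ gives $m_{\rm hinge}$. With the number of points at which our estimator has excess risk $\varepsilon$, every convex margin loss has worst-case excess risk at least $\varepsilon^{1/(1+r)}$, up to logarithms.

### 5.3 Discussion of the results

Over $\mathfrak P$, the extra points required by the hinge bound come from convexity of the loss. A much smaller Nyström subspace contains an accurate classifier, and that classifier can be found in polynomial time.

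There are three limitations. First, the savings concern inner products, the size of the embedded data and prediction time. We do not claim that solving (3) repeatedly is faster than training a support vector machine. Second, Assumption 4 does not follow from the hinge source condition in general, since the hinge loss does not charge large correct scores where labels are noiseless. We do not know whether Theorem 4 has a polynomial time analogue under the hinge condition alone. Third, the lower bounds are worst-case statements about bounded inputs. Their distributions depend on $n$ or $m$ and need not be uniformly sub-gaussian.

## A Proofs of Section 2

**Proof of Proposition 1.** Part (a) follows from $s\le1$ and $h(a)\le(a\pm1)^2$.

Put $f=\langle w,X\rangle$, $u=f_*(X)f$ and $Z=(|f|-1)_+$, and let $\bar u$ be $u$ clipped to $[-1,1]$. The conditional excess hinge risk equals $s(1-u)$ if $|u|\le1$. It equals $(1-s)Z/2$ if $u>1$, and $2s+(1+s)Z/2$ if $u<-1$. Since $(1-u)^2\le2(1-u)$ on $[-1,1]$, (b) follows.

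For (c), suppose that $\mathcal E_{\rm hinge}(w)\le t\le1$. The formulas above give $\mathbb E\,s(1-\bar u)\le t$ and $\mathbb EZ\le2t/c$, so $\|f\|_{L^1}\lesssim1$. Hölder's inequality $\|f\|_{L^2}\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}$ and sub-gaussianity then give $\|f\|_{L^q}\lesssim\sqrt q$ for all $q\ge2$. Taking $B$ to be a large multiple of $\sqrt{\log(e/t)}$,

$$\mathbb EZ^2\le B\,\mathbb EZ+\mathbb E[f^2\mathbf 1\{|f|>B\}]\lesssim t\sqrt{\log(e/t)}.$$

Finally $R(w)\le4\,\mathbb E\,s(1-\bar u)+3\,\mathbb EZ^2$. Apply this to the minimizer defining $\mathcal A_{\rm hinge}(\lambda)$, with $t\asymp\lambda^r$. If this $t$ exceeds $1$, use $\mathcal A_*(\lambda)\le R(0)\le1$. ∎

## B Proofs of Section 3

We use throughout that $\psi'$ is even, $4$-Lipschitz and bounded by $3$. The facts (K1)–(K4) are stated in Appendix E.

### B.1 Optimization

**Proof of Proposition 2.** We follow the standard conditional gradient argument (Lacoste-Julien, 2016). Start from $(0,0)$. At $(\beta,\theta)$, compute a feasible $\tau/2$-minimizer $(\beta',\theta')$ of (3). If it improves on the value of $(\beta,\theta)$ in (3) by at most $\tau/2$, then $(\beta,\theta)$ is $\tau$-stationary and we stop. Otherwise move a fraction $t=\tau/192$ of the way to $(\beta',\theta')$.

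Since $128h(a)-3|a|\ge a^2-5$, both $F+\Pi$ and the objective of (3) are at least $\|\beta'\|_n^2+3\lambda\|\beta'\|^2-5$ at any feasible $(\beta',\theta')$. Both vanish at $(0,0)$. Hence all computed points, and therefore all iterates, satisfy $\|\cdot\|_n^2\le6$ and $\|\cdot\|^2\le2/\lambda$. Each step decreases $F+\Pi$ by at least

$$t\tau/2-2t^2\|\beta-\beta'\|_n^2\ge t\tau/2-48t^2=\tau^2/768 .$$

There are thus at most $3840/\tau^2$ steps.

Problem (3) can be restricted to $\|\beta'\|^2\le2/\lambda$. The set $\Theta$ contains $[0,2]^n$, and a positive semidefiniteness test provides a separation oracle. The ellipsoid method gives the stated complexity. ∎

### B.2 The projection error

We need the projection error only on the sample, so no lower bound on $\lambda$ is required. The sampling step in the next proof is standard (Alaoui and Mahoney, 2015; Musco and Musco, 2017).

**Lemma 7.** Let $\hat d_\alpha=\sum_il_i(\alpha)$. Then $\mathbb E\hat d_\alpha\le d_\alpha$. For $m$ as in Theorem 3, with probability at least $1-3/n$,

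$$\|w-\mathcal P_mw\|_n^2\le\lambda\|w\|^2\qquad\text{for all }w\in\mathcal H. \tag{5}$$

**Proof.** We have

$$\alpha\hat d_\alpha=\min_A\big\{\operatorname{Tr}\big((I-A)\widehat\Sigma(I-A)^\top\big)+\alpha\|A\|_{\rm HS}^2\big\}.$$

Choosing $A=\Sigma(\Sigma+\alpha I)^{-1}$ and taking expectations proves the first claim.

Write $l_i=l_i(\lambda)$ and $G=n\widehat\Sigma+n\lambda I$. By the Sherman–Morrison formula, replacing $x_i$ by $0$ decreases $\hat d_\lambda$ by $n\lambda\|G^{-1}x_i\|^2/(1-l_i)$. This lies in $[0,l_i]$, because

$$l_i=\langle G^{-1}x_i,GG^{-1}x_i\rangle\ge n\lambda\|G^{-1}x_i\|^2+l_i^2 .$$

So $\hat d_\lambda$ is self-bounding. By (K3) with $t=d_\lambda+3\log n$, we have $\hat d_\lambda\le2d_\lambda+3\log n$ with probability at least $1-1/n$. On this event $m\ge16(T^2\hat d_\lambda+1)\log n$.

Condition on such inputs and on valid approximate scores, and work in $\mathcal H_n=\operatorname{span}\{x_i\}$, which we may assume nonzero. The sampling probabilities satisfy $q_i\ge l_i/(T^2\hat d_\lambda)$. Put $v_i=G^{-1/2}x_i$. For the sampled indices $i_1,\dots,i_m$, let

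$$Z_k=\frac1m\Big(\frac{v_{i_k}\otimes v_{i_k}}{q_{i_k}}+n\lambda G^{-1}\Big).$$

Then $\sum_k\mathbb EZ_k=I$ and $\|Z_k\|\le(T^2\hat d_\lambda+1)/m$. By (K1), $\sum_kZ_k\succeq I/2$ with probability at least $1-1/n$. For $u\in\mathcal H_n$ orthogonal to $\mathcal B_m$, testing this inequality on $G^{1/2}u$ gives $\|u\|_n^2\le\lambda\|u\|^2$. Take $u$ to be the projection of $w-\mathcal P_mw$ onto $\mathcal H_n$. ∎

### B.3 Stationary points on the sample

The penalty $\pi$ is designed for the following inequality.

**Lemma 8.** For all $a,a'\in\mathbb R$ and $\theta,\theta'\in[-2,2]$,

$$(\psi'(a)-\psi'(a'))(a-a')\ge(\theta+\theta')(a-a')^2-\pi(a,\theta)-\pi(a',\theta').$$

**Proof.** If $|a|,|a'|\le2$, the left side is $(a+a')(a-a')^2$ and $(a-a')^2\le16$. The hinge terms of $\pi$ then give the claim.

Otherwise $B=\max\{|a|,|a'|\}>2$, and $(a-a')^2\le16(B-1)^2\le16(h(a)+h(a'))$. The left side minus $(\theta+\theta')(a-a')^2$ is at least $-8(a-a')^2$, so the terms in $h$ give the claim. ∎

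Define

$$S(w)=\frac1n\sum_is(x_i)\big(\langle w,x_i\rangle-f_*(x_i)\big)^2+\lambda\|w\|^2 .$$

For the rest of this subsection, condition on the inputs and on $\mathcal B_m$. Fix $w^\circ\in\mathcal B_m$ and $b\in(0,1]$, and write

$$s_i=s(x_i),\quad t_i=f_*(x_i),\quad g_i=\langle w^\circ,x_i\rangle,\quad\xi_i=g_i-t_i,\quad l_i=l_i(\lambda/b),$$

$$e_i=b\,\mathbf 1\{s_i<b\}+\min\{1,\Lambda l_i/b\}\,\mathbf 1\{\Lambda l_i>b^2\},\qquad c_i=s_i\xi_i^2+h(g_i)+e_i .$$

Let $\bar c$ be the average of the $c_i$. The variables $\zeta_i=y_i-s_it_i$ are independent and centered, with $|\zeta_i|\le2$ and variance at most $1$.

**Lemma 9.** There is a random vector $N$ with $\mathbb E\|N\|^2\le\bar c$ such that, with probability at least $1-1/n$ over the labels, every $\tau$-stationary pair satisfies

$$S(\hat\beta)\lesssim\bar c+\|N\|^2+\lambda\|w^\circ\|^2+\tau .$$

**Proof.** *Step 1: weights.* Let

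$$\omega_i=\min\big\{1,\max\{s_i,b,\Lambda l_i/b\}\big\},\qquad\mathcal I=\{i:\Lambda l_i\le b\}.$$

Then $\max\{s_i,b\}\le\omega_i\le s_i+e_i$. For $i\notin\mathcal I$ we have $\omega_i=1\le e_i$. Put

$$M=\frac1n\sum_i\omega_i\,x_i\otimes x_i+\lambda I,\qquad\|u\|_M^2=\langle u,Mu\rangle,\qquad v_i=(nM)^{-1/2}x_i .$$

Since $M\succeq b(\widehat\Sigma+(\lambda/b)I)$,

$$\|v_i\|^2\le l_i/b\le\omega_i/\Lambda\quad(i\in\mathcal I),\qquad\sum_i\omega_i\,v_i\otimes v_i\preceq I. \tag{6}$$

*Step 2: margins for $w^\circ$.* Let $\kappa_i=(\omega_i/2-s_it_ig_i)_+$. The inequality $(1/2-a)_+\le(1-a)^2/2$ gives $\kappa_i\le(e_i+s_i\xi_i^2)/2\le c_i/2$. Set $\mathcal I'=\{i\in\mathcal I:|g_i|+\kappa_i\le2\}$ and

$$\theta_i^\circ=y_ig_i+\kappa_i\quad(i\in\mathcal I'),\qquad\theta_i^\circ=1\quad(i\notin\mathcal I').$$

Then $\theta^\circ\in[-2,2]^n$ and $\mathbb E\theta_i^\circ\ge\omega_i/2$ for all $i$.

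If $i\notin\mathcal I'$, then $e_i\ge1$, or $|g_i|>3/2$, or $\kappa_i>1/2$. In each case $c_i\ge1/4$, and so $(1-y_ig_i)_+\le3+h(g_i)\le13c_i$. For all $i$ it follows that

$$\pi(y_ig_i,\theta_i^\circ)\le336\,c_i. \tag{7}$$

Apply (K2) in $\mathcal H_n$ to the operators $-\zeta_ig_i\,v_i\otimes v_i$, $i\in\mathcal I'$. By (6), the variance parameter is at most $16/\Lambda$. Their sum is therefore at most $I/4$, except with probability $ne^{-\Lambda/2048}=1/n$. On this event, for all $u\in\mathcal H$,

$$\frac1n\sum_i\theta_i^\circ\langle u,x_i\rangle^2\ge\frac12\big(\|u\|_M^2-\lambda\|u\|^2\big)-\frac14\|u\|_M^2=\frac14\|u\|_M^2-\frac\lambda2\|u\|^2. \tag{8}$$

In particular $\theta^\circ\in\Theta$.

*Step 3: the gradient at $w^\circ$.* For $u\in\mathcal H$ put $\Delta_i=\langle u,x_i\rangle$. Then

$$\langle\nabla F(w^\circ),u\rangle=\frac1n\sum_iy_i\psi'(g_i)\Delta_i,\qquad|\psi'(g_i)|\le3\min\{1,|\xi_i|\}.$$

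For $i\notin\mathcal I$, the $i$th term has modulus at most $3|\Delta_i|$. For $i\in\mathcal I$, split $y_i=s_it_i+\zeta_i$; the first part contributes at most $3s_i|\xi_i\Delta_i|$ in modulus. In both cases the bound is at most $\omega_i\Delta_i^2/16+36c_i$.

The remaining contribution is $\langle N,M^{1/2}u\rangle$, where $N=n^{-1/2}\sum_{i\in\mathcal I}\zeta_i\psi'(g_i)v_i$. By (6),

$$\mathbb E\|N\|^2\le\frac1{n\Lambda}\sum_i\omega_i\psi'(g_i)^2\le\frac{9\bar c}\Lambda\le\bar c .$$

Using $|\langle N,M^{1/2}u\rangle|\le\|u\|_M^2/16+4\|N\|^2$, we obtain for all $u$

$$|\langle\nabla F(w^\circ),u\rangle|\le\tfrac18\|u\|_M^2+36\bar c+4\|N\|^2. \tag{9}$$

*Step 4: conclusion.* Take $u=\hat\beta-w^\circ\in\mathcal B_m$. Let $\hat\pi$ and $\pi^\circ$ be the sample averages of $\pi$ at $(\hat\beta,\hat\theta)$ and $(w^\circ,\theta^\circ)$. Lemma 8, the constraint $\hat\theta\in\Theta$ and (8) give

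$$\langle\nabla F(\hat\beta)-\nabla F(w^\circ),u\rangle\ge\tfrac14\|u\|_M^2-\tfrac32\lambda\|u\|^2-\hat\pi-\pi^\circ .$$

Stationarity (2), tested at $(w^\circ,\theta^\circ)$, gives

$$\langle\nabla F(\hat\beta),u\rangle\le\pi^\circ-\hat\pi+3\lambda\|w^\circ\|^2-3\lambda\|\hat\beta\|^2+\tau .$$

Combine these, using $\frac32\|u\|^2\le3\|\hat\beta\|^2+3\|w^\circ\|^2$. The terms $\hat\pi$ and $3\lambda\|\hat\beta\|^2$ cancel. By (7) and (9),

$$\tfrac18\|u\|_M^2\le708\,\bar c+4\|N\|^2+6\lambda\|w^\circ\|^2+\tau .$$

Since $\omega_i\ge s_i$, we have $S(\hat\beta)\le2\|u\|_M^2+2\bar c+2\lambda\|w^\circ\|^2$. ∎

### B.4 From the sample to the classification risk

The next lemma uses a Gaussian PAC-Bayes argument, as in Langford and Shawe-Taylor (2002) and Seeger (2002).

**Lemma 10.** There is a random variable $W\ge0$ such that $\mathcal E(w)\lesssim S(w)+W$ for all $w\in\mathcal H$, and

$$\mathbb EW\lesssim\frac1n+\min\Big\{\frac{\Gamma_\lambda}n,\ \mathbb P(\Lambda\|X\|^2>n\lambda)\Big\}.$$

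**Proof.** Let $(u_j)$ be an orthonormal basis of eigenvectors of $\Sigma$. Let $\sigma_j'$ be either the corresponding eigenvalue for all $j$, or zero for all $j$. On sequences $z=(z_j)$, define the product measures

$$Q=\bigotimes_j\mathcal N\Big(0,\frac1{n\lambda}\Big),\qquad Q_w=\bigotimes_j\mathcal N\Big(\langle w,u_j\rangle,\frac1{n(\lambda+\sigma_j')}\Big).$$

Then $2\,\mathrm{KL}(Q_w\|Q)\le n\lambda\|w\|^2+\Gamma'$, where $\Gamma'=\sum_j\log(1+\sigma_j'/\lambda)$.

Put $f_z(x)=\limsup_k\sum_{j\le k}z_j\langle u_j,x\rangle$ and $\ell_z(x)=s(x)\mathbf 1\{f_*(x)f_z(x)\le0\}$. Under $Q_w$, the variable $f_z(x)$ is Gaussian with mean $\langle w,x\rangle$ and variance $v(x)=\sum_j\langle u_j,x\rangle^2/(n\lambda+n\sigma_j')$. By symmetry,

$$\int\mathbb E\ell_z(X)\,dQ_w\ge\mathcal E(w)/2 .$$

Distinguishing whether $f_*(x)\langle w,x\rangle\le1/2$ also gives

$$\int\ell_z(x)\,dQ_w\le4s(x)(\langle w,x\rangle-f_*(x))^2+e^{-1/(8v(x))}.$$

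Since $e^{-a}\le1-a/2$ on $[0,1]$, the variable

$$Z=\int\exp\Big(\frac n2\mathbb E\ell_z(X)-\sum_i\ell_z(x_i)\Big)dQ$$

has $\mathbb EZ\le1$. By (K4) and $\log Z\le Z$, the first claim holds with

$$W=\frac{\Gamma'+Z}n+\frac1n\sum_ie^{-1/(8v(x_i))}.$$

For the first choice of $\sigma'$, use $e^{-1/(8v)}\le8v$ and $\mathbb Ev(X)=d_\lambda/n\le\Gamma_\lambda/n$. For the second, $\Gamma'=0$ and $e^{-1/(8v(x))}\le1/n+\mathbf 1\{\Lambda\|x\|^2>n\lambda\}$. Take the choice with the smaller bound. ∎

**Proof of Theorem 3.** Fix $w\in\mathcal H$ and apply Lemma 9 with $w^\circ=\mathcal P_mw$, which does not depend on the labels. The function $\sqrt h$ is $1$-Lipschitz. Hence, on the event (5),

$$\bar c\le2\widehat R(w)+4\lambda\|w\|^2+\frac1n\sum_ie_i,$$

where $\widehat R$ is the empirical version of $R$. Lemma 7 and the bound $l_i(\lambda/b)\le b\|x_i\|^2/(n\lambda)$ give

$$\mathbb E\,\frac1n\sum_ie_i\le b\,\mathbb P(s(X)<b)+\min\Big\{\frac{\Lambda d_{\lambda/b}}{bn},\ \mathbb P(\Lambda\|X\|^2>n\lambda b)\Big\}.$$

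The events of Lemmas 7 and 9 fail with total probability at most $4/n$, and there we use $\mathcal E\le1$. Otherwise we combine Lemmas 9 and 10 and take expectations. The term $\mathbb EW$ is absorbed in the stated bound, because $b\le1$ and $\Gamma_\lambda\le\Gamma_{\lambda/b}/b$ by concavity of the logarithm. Taking the infimum over $w$ finishes the proof. ∎

## C Proofs of Section 4

**Proof of Theorem 4.** Assumption 2 gives

$$d_\alpha\le\Gamma_\alpha\le\int_0^\infty\log(1+C_0t^{-1/p}/\alpha)\,dt\lesssim\alpha^{-p}.$$

Also $\log n\lesssim\varepsilon^{-p/r}$, so $m$ satisfies the condition of Theorem 3. Take $b=c_0\varepsilon^{1-\gamma}$. Then $\mathcal A_*(\lambda)$, $b\,\mathbb P(s(X)<b)$, $1/n$ and $\tau$ are all $\lesssim\varepsilon$. It remains to bound the minimum in Theorem 3.

If $\nu=\nu_1$, then $1/\nu=1+(1-\gamma)(1-p)+p/r$, and

$$\frac{\Lambda\Gamma_{\lambda/b}}{bn}\lesssim\frac\Lambda n\,\varepsilon^{-(1-\gamma)(1-p)-p/r}\le\varepsilon .$$

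If $\nu=\nu_2$, then $n\lambda b=n\varepsilon^{1/\nu_2}$. In the bounded case this equals $\Lambda$, so the probability in the minimum is zero. In the sub-gaussian case that probability is $\mathbb P(\|X\|^2>C'\log n)$. Expanding in an eigenbasis gives $\big\|\|X\|^2\big\|_{L^q}\lesssim q\operatorname{Tr}\Sigma$. Markov's inequality with $q=\log n$ bounds the probability by $1/n$ for $C'$ large. ∎

## D Proofs of Section 5

Below, $e,e',e_1,e_2,\dots$ are orthonormal vectors. All three constructions use the following criterion for the source conditions.

**(S)** Let $\varepsilon\le1$. Suppose that $\|w_0\|\lesssim1$ and $R(w_0)+\mathcal E_{\rm hinge}(w_0)\lesssim\varepsilon$. Suppose also that $f_*=\langle w_1,\cdot\rangle$ almost surely, with $\|w_1\|^2\lesssim\varepsilon^{1-1/r}$. Then both approximation errors are $\lesssim\lambda^r$.

Indeed, use $w_1$ for $\lambda\le\varepsilon^{1/r}$, $w_0$ for $\varepsilon^{1/r}<\lambda\le1$, and $0$ for $\lambda>1$. In each application the constants are absolute.

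### D.1 Proof of Theorem 5

(a) Put $\chi=\min\{p(1-r+r\gamma),1-r\}/r$, so that $1/\nu_*=2-\gamma+\chi$. Let

$$\varepsilon=n^{-\nu_*},\quad k=\lfloor\varepsilon^{-\chi}\rfloor,\quad q=\frac{\varepsilon^\gamma}{2k},\quad b=\frac{\varepsilon^{1-\gamma}}2,\quad\mu=k\varepsilon^{1/r-1}\le1 .$$

With probability $1-kq$, let $(X,Y)=(e,1)$. For each $j\le k$, with probability $q$, let $X=\sqrt\mu\,e_j$ and $\mathbb E[Y\mid X]=bt_j$, where $t\in\{\pm1\}^k$.

The eigenvalues are $1-kq$ and $k$ copies of $q\mu\le k^{-1/p}$, so Assumption 2 holds. Assumption 3 holds because $s\ge b$ everywhere and $s=1$ outside a set of mass $\varepsilon^\gamma/2$. Criterion (S) applies with $w_0=e$ and $w_1=e+\mu^{-1/2}\sum_jt_je_j$.

Sample laws whose sign vectors differ in one coordinate have Kullback–Leibler divergence

$$nqb\log\frac{1+b}{1-b}\le3nqb^2\le\frac34 .$$

By Pinsker's inequality, their total variation distance is below $2/3$. For uniformly random $t$, any rule therefore gets each $t_j$ wrong with probability at least $1/6$. Its average excess risk is at least $kqb/6=\varepsilon/24$.

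(b) Let $N=4m$, $\varepsilon=N^{-r/p}$, $k=\lceil\varepsilon m\rceil$ and $q=\varepsilon/(8k)$. Then $Nq\le1/2$ and $q\ge\min\{1/m,\varepsilon\}/16\ge N^{-1/p}/16$. Put $\mu=N^{-1/p}/(16q)\le1$.

Let $X=z_j=(e+\sqrt\mu\,e_j)/\sqrt2$ with probability $q$ for each $j\le N$, and $X=z_0=e/\sqrt2$ otherwise. For a $k$-element set $K\subset\{1,\dots,N\}$, give $z_j$ the label $-1$ if $j\in K$ and $+1$ otherwise.

The covariance has rank at most $N+1$, and its quadratic form is at most $N^{-1/p}$ on unit vectors orthogonal to $e$. This gives Assumption 2, and Assumption 3 holds because $s=1$. Criterion (S) applies with $w_0=\sqrt2e$ and $w_1=\sqrt2(e-2\mu^{-1/2}\sum_{j\in K}e_j)$, since $\|w_1\|^2=2+16\varepsilon^{1-1/r}$.

Let $J$ index the selected atoms. Every $\beta\in\mathcal B_m$ takes the same value at $z_0$ and at all $z_j$ with $j\notin J$. It misclassifies either $z_0$ or all $z_j$ with $j\in K\setminus J$, so $\mathcal E(\beta)\ge q|K\setminus J|$. A uniformly random $K$ is independent of $J$, and the average of this bound is at least $3kq/4=3\varepsilon/32$. ∎

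### D.2 Proof of Theorem 6

*The distribution.* Let $N=N_0m$ and

$$\delta=N^{-\frac r{p(1+r)}},\qquad\rho^2=\delta^{1/r-1},\qquad\mu=\frac{N\rho^2\delta^2}{100}=\frac{N^{1-1/p}}{100},$$

where the integer $N_0\ge2000$ is large enough that $\delta\le1/3$. Put $v_0=1$. Put $v_j=\delta$ for $1\le j\le N$ (type $+$) and $v_j=-\delta$ for $N<j\le2N$ (type $-$). The atoms are

$$z_0=e+\rho e',\qquad z_j=e+\rho v_je'+\sqrt\mu\,e_j\quad(j\ge1).$$

Dividing them by $\sqrt3$ gives $\|X\|\le1$. This only rescales $\lambda$ and absolute constants, so we omit it.

With probability $\delta/1000$, the example is $(z_0,-1)$. Otherwise it belongs to one of three groups, with conditional probabilities $3/9$, $4/9$ and $2/9$:

1. a uniform atom of type $+$, with label $+1$;
2. a uniform atom of type $-$, with label $+1$;
3. a uniform atom of type $-$, with label $-1$.

Thus $s\ge1/3$, and $f_*=-1$ only at $z_0$. The covariance has rank at most $2N+2$, and its quadratic form is at most $\mu/N\le N^{-1/p}$ on unit vectors orthogonal to $e$ and $e'$. This gives Assumption 2. Criterion (S) applies with $\varepsilon=\delta$, $w_0=e$ and

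$$w_1=e-\frac2\rho e'+\frac2{\sqrt\mu}\sum_{j\ge1}v_je_j,\qquad\|w_1\|^2=1+\frac{804}{\rho^2}.$$

Hence $P\in\mathfrak P$.

*The event.* If $n$ exceeds a large multiple of $N\log N$, the inequalities of Markov, Chernoff and Hoeffding show that the following hold together with probability at least $3/4$:

- $z_0$ has empirical frequency at most $\delta/100$;
- every other atom has empirical frequency at most $2/N$;
- the three groups have empirical frequencies within $1/200$ of $3/9$, $4/9$ and $2/9$.

The rest of the proof is deterministic on this event.

*The optimality conditions.* Let $J$ index the selected atoms, and let $J_\pm$ be those of type $\pm$. Let $\beta=\sum_j\alpha_jz_j$ minimize (4), with $\alpha_j=0$ outside $J$. Put $A=\sum_j\alpha_j$ and $V=\rho^2\sum_jv_j\alpha_j$. Then

$$\langle\beta,z_0\rangle=A+V,\qquad\langle\beta,z_j\rangle=A+v_jV+\mu\alpha_j\quad(j\ge1).$$

Suppose that $\mathcal E(\beta)<\delta/1000$. Then $z_0$ and the unselected atoms of type $+$ are correctly classified, so $A+V<0\le A+\delta V$. Consequently

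$$V<0,\qquad0<A<|V|,\qquad0\le A+\delta V<M:=A-\delta V .$$

Let $D_1$ be the left derivative of $\phi$ at $M$, and let $-D_2$ be its right derivative at $-M$. Convexity and calibration give $D_1+D_2\ge0$ and $D_2>0$. Put $D=\max\{D_1,D_2\}$ and $\kappa=2D/N$.

By optimality, there are subgradients $g_i$ of $a\mapsto\phi(y_ia)$ at $\langle\beta,x_i\rangle$ such that $\frac1n\sum_ig_ix_i+2\lambda\beta$ is orthogonal to $\mathcal B_m$. Define

$$F_j=\frac1n\sum_{i:\,x_i=z_j}g_i,\qquad H_j=F_j+2\lambda\alpha_j,\qquad U=\sum_jH_j,\qquad W=\sum_jv_jH_j .$$

Orthogonality says that $H_j=H_\pm$ for $j\in J_\pm$, where

$$\mu H_\pm:=-U\mp\rho^2\delta W, \tag{10}$$

and that $U+\rho^2W=0$ if $0\in J$.

By convexity, for either label, $g_i\le D$ when $\langle\beta,x_i\rangle<M$, and $g_i\ge-D$ when $\langle\beta,x_i\rangle>-M$. Hence $F_0\le\delta D/100$ and, for $j\ge1$,

$$\alpha_j\ge0\ \Rightarrow\ H_j\ge F_j\ge-\kappa,\qquad\alpha_j<0\ \Rightarrow\ H_j\le F_j\le\kappa. \tag{11}$$

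Let $J_*=\{j\in J_+:F_j>\kappa\}$. Each $j\in J_*$ has $\langle\beta,z_j\rangle\ge M$, so

$$\mu\alpha_j\ge2\delta|V|\quad\text{and}\quad\kappa<F_j\le H_+\qquad(j\in J_*). \tag{12}$$

*The unselected atoms.* Let $q_1,q_2,q_3$ be the frequencies of the three groups after discarding observations at selected atoms. The discarded frequency is at most $2m/N\le1/1000$. Thus $q_2-q_1\ge1/15$ and $q_3-q_2+q_1\ge1/15$.

At unselected atoms, $g_i\le D_1$ in the first group, $g_i\ge D_1$ in the second, and $g_i\ge D_2$ in the third. Therefore

$$\sum_{j\ge1,\,j\notin J}\frac{v_j}\delta F_j\le-(q_2-q_1)(D_1+D_2)-(q_3-q_2+q_1)D_2\le-\frac D{15}.$$

Since $V<0$, we have $W\le\sum_jv_jF_j$. By (11), $F_j\ge\min\{-\kappa,H_-\}$ on $J_-$. Using $2m\kappa\le D/500$ and $\frac1{15}-\frac1{100}-\frac1{500}>\frac1{20}$, we conclude that

$$H_-\ge-2\kappa\quad\Longrightarrow\quad W\le-\frac{\delta D}{20}+\delta\sum_{j\in J_*}F_j. \tag{13}$$

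*Case 1: $0\notin J$.* Let $A_\pm=\sum_{j\in J_\pm}\alpha_j$. We have

$$0<A_++A_-<|V|=\rho^2\delta(A_--A_+)\le A_--A_+,$$

so $A_+<0<A_-$. By (11), $H_+\le\kappa$ and $H_-\ge-\kappa$. By (12), $J_*$ is empty. Now (10) and (13) give

$$\frac{\rho^2\delta^2D}{10}\le-2\rho^2\delta W=\mu(H_+-H_-)\le2\mu\kappa=\frac{\rho^2\delta^2D}{25},$$

a contradiction.

*Case 2: $0\in J$.* Here (10) becomes $\mu H_\pm=\rho^2(1\mp\delta)W$. Moreover,

$$0<\sum_{j\ge1}(1-v_j)\alpha_j=A+\frac{|V|}{\rho^2}\le\frac{2|V|}{\rho^2}. \tag{14}$$

So some $\alpha_j$ with $j\ge1$ is positive, and (11) gives $\max\{H_+,H_-\}\ge-\kappa$. Since $\delta\le1/3$, it follows that

$$H_-\ge-2\kappa,\qquad W\ge-\frac{3\mu\kappa}{2\rho^2}=-\frac{3\delta^2D}{100}>-\frac{\delta D}{20}.$$

By (13), $J_*$ is nonempty. By (12), $H_+>\kappa$, so $W>0$ and $H_-\ge H_+>\kappa$. Then (11) shows that $\alpha_j\ge0$ for all $j\ge1$. Inserting (12) in (14) yields $\delta|J_*|\rho^2(1-\delta)\le\mu$, and hence

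$$\delta\sum_{j\in J_*}F_j\le\delta|J_*|H_+\le W .$$

This contradicts (13).

Both cases are impossible, so $\mathcal E(\beta)\ge\delta/1000=c\,m^{-r/(p(1+r))}$. ∎

## E Known results

In (K1) and (K2), the $Z_k$ are independent random self-adjoint operators on a space of dimension at most $n$.

**(K1)** (Tropp, 2012, Theorem 1.1.) If $0\preceq Z_k\preceq BI$ and $\sum_k\mathbb EZ_k=I$, then $\mathbb P(\lambda_{\min}(\sum_kZ_k)\le1/2)\le ne^{-1/(8B)}$.

**(K2)** (Tropp, 2012, Theorem 1.3.) If $\mathbb EZ_k=0$ and $Z_k^2\preceq A_k^2$ for deterministic self-adjoint $A_k$, then $\mathbb P(\lambda_{\max}(\sum_kZ_k)\ge t)\le ne^{-t^2/(8\sigma^2)}$ for $t\ge0$, where $\sigma^2=\|\sum_kA_k^2\|$.

**(K3)** (Boucheron et al., 2013, Theorem 6.12.) Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all of them but the $i$th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-t^2/(2\mathbb EZ+2t/3))$ for $t>0$.

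**(K4)** (Donsker–Varadhan inequality.) For probability measures $Q,Q'$ and bounded measurable $g$, $\int g\,dQ'\le\mathrm{KL}(Q'\|Q)+\log\int e^g\,dQ$.
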